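# Minimax variable screening via directional regression with censored response and no marginal signal condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sure screening theorems usually assume that every important covariate has a large marginal index. We ask how large an effect a covariate can have, interactions included, when its directional regression index is small. Suppose that the covariates are Gaussian and that one observable event, such as failure before censoring, has a log-concave conditional probability. At a fixed event rate, we show that the total effect of a covariate on this event is at most a constant times the fourth root of its index. No sparsity or smoothness is needed, and censoring may be dependent. The main tool is an inequality, with an absolute constant, that bounds the $L^1$ norm of a directional derivative of a log-concave function by the square root of a variance deficit. We deduce that the minimax boundary for screening total effects is $\min\{m,(\log p/(nm))^{1/4}\}$, where $m$ is the event rate. We also treat unknown correlations, and find the exact order of the bound when the other covariates are only log-concave.

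*Key Words:* Geometric influence; Log-concavity; Minimax rate; Sure independence screening; Total effect.

## 1 Introduction

Let $T$ be a lifetime, $C$ a censoring time and $X=(x_1,\ldots,x_p)^T$ a vector of covariates. We observe $n\ll p$ independent copies of $(X,T^o,\delta)$, where $T^o=\min(T,C)$ and $\delta=I(T\le C)$. Xu, Yu and Shao (2018) define the active set $\mathcal A$ as the smallest set such that $(T,C)$ is independent of $X$ given $X_{\mathcal A}$. They rank covariates by a modified directional regression (MDR) index $g_k$, a diagonal version of the method of Li and Wang (2007). It uses only the first two moments of $x_k$ within slices of $(T^o,\delta)$.

Their sure screening theorem assumes that $g_k$ is not too small for $k\in\mathcal A$. Such conditions go back to Fan and Lv (2008) and are standard for censored data (He, Wang and Hong, 2013). They measure the signal by the statistic used to find it. A covariate may, however, act through interactions with thousands of others, and it is not clear that two of its own moments will register this. How large an effect can the index miss?

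Without a shape restriction it can miss an effect of constant size, as when $T$ depends on $X$ only through the sign of $x_1x_2$. Convexity is known to help. Xu, Chen and Lafferty (2016) prove that additive approximation loses no relevant variable of a convex regression function. Their design condition excludes correlated Gaussians, and their finite sample theory needs sparsity and a signal condition on the additive approximation. Vempala (2010) shows that restricting a Gaussian to a convex set reduces the variance in every relevant direction, with bounds that depend on the number of such directions.

Dimension-free versions of this rigidity have been obtained in Wasserstein distances, by Courtade and Fathi (2020) and by Eldan and Mikulincer (see De, Nadimpalli and Servedio, 2026, Appendix B). These distances do not control conditional probabilities. The $L^1$ stability theorem of Figalli, van Hintum and Tiba (2025) for the Prékopa–Leindler inequality has dimension-dependent constants. The closest published question is Conjecture 2 of De, Nadimpalli and Servedio (2026). It asks whether a symmetric convex set with a small variance deficit is close to a cylinder, at some dimension-free rate. An optimal screening theorem needs more: the exact dependence on both the deficit and the measure of the set, without symmetry.

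We prove such a bound, for the directional derivative itself and for all log-concave functions (Section 2). Section 3 derives the minimax boundary for screening. It shows that MDR screening, at its customary size $\lfloor n/\log n\rfloor$, is rate optimal among all procedures when the slice probabilities are fixed. Section 4 treats correlated and non-Gaussian covariates. All proofs are in the Appendix. The letters $K,K_0,K_1,\ldots$ and $c_0$ denote positive absolute constants, and $K$ may change from line to line.

## 2 Directional Regression Index and Total Effects

We use two conditions.

* **(A1)** $X\sim\mathcal N(\mu,\Sigma)$, and $\Omega=\Sigma^{-1}$ exists.
* **(A2)** There is an event $\mathcal E$ of probability $m>0$, determined by $(T^o,\delta)$, such that $f(x,u)=\Pr(\mathcal E\mid X=x,U=u)$ is log-concave. Here $U$ is an unobserved standard normal vector independent of $X$, which may be absent.

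Let $X^{(k)}$ be obtained from $X$ by redrawing $x_k$ from its conditional law given the other covariates. The *total effect* of $x_k$ is
$$\Delta_k=E|f(X,U)-f(X^{(k)},U)|.$$
This is an $L^1$ analogue of the total sensitivity index of Homma and Saltelli (1996). It is at most $2m$. By Jensen's inequality it is at least the corresponding effect on $\Pr(\mathcal E\mid X)$. Define $\Delta_{\mathcal F}$ for a set $\mathcal F$ of covariates in the same way.

Condition (A2) holds in the following cases.

1. $T$ and $C$ are independent given $X$, their cumulative hazards at time $t$ are convex in $X$, and $\mathcal E=\{T^o>t\}$. This includes Cox models with convex risk scores.
2. $T-C$ is a convex function of $(X,U)$ and $\mathcal E=\{\delta=1\}$. This includes simulation models M2, M4 and M5 of Xu, Yu and Shao (2018).
3. $T$ and $C$ are quasi-concave functions of $(X,U)$ and $\mathcal E=\{T^o>t\}$. Then $\Delta_k/2$ is the probability that a subject is at risk at $t$, but would have failed or been censored by then had $x_k$ been redrawn. Thus effects on $T$ and on $C$ cannot cancel.

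The last two cases allow dependent censoring. Our main inequality is the following.

**Theorem 2.1.** *Let $Y\sim\mathcal N(0,I_q)$, and let $f:\mathbb R^q\to[0,1]$ be log-concave with $m=Ef(Y)>0$. Write $E_f$ and $\mathrm{Var}_f$ for moments under the law of $Y$ reweighted by $f/m$. For a unit vector $v$, put*
$$a=E_f(v^TY),\qquad \epsilon=1-\mathrm{Var}_f(v^TY).$$
*Then $\epsilon\ge0$ and*
$$E|\partial_vf(Y)-af(Y)|\le360\sqrt\epsilon.\tag{2.1}$$

For nonsmooth $f$, the left side is the supremum of $E[f(Y)\{(v^TY-a)\varphi(Y)-\partial_v\varphi(Y)\}]$ over smooth, compactly supported $\varphi$ with $|\varphi|\le1$. For the indicator of a symmetric convex set, it is the geometric influence of Keller, Mossel and Sen (2012).

We have not optimized the constant. Apart from it, (2.1) is sharp for every $m\le1/2$. Indeed, let
$$f_m(s)=\exp\{-(m^{-2}-1)s^2/2\},\tag{2.2}$$
and take $f(y)=f_m\{\beta y_1+(1-\beta^2)^{1/2}y_2\}$ with $0<\beta\le1$ and $v=e_1$. Then $Ef=m$, $a=0$ and $\epsilon=\beta^2(1-m^2)$. The left side of (2.1) equals $(2/\pi)^{1/2}\beta(1-m^2)$.

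Now partition the range of $(T^o,\delta)$ into slices $S_1,\ldots,S_J$ with probabilities $p_j$, so that $\mathcal E$ is a union of slices. The MDR index of a standardized variable $w$ is
$$g(w)=2\sum_jp_j\{E(w^2\mid S_j)-1\}^2+4\Big[\sum_jp_j\{E(w\mid S_j)\}^2\Big]^2 .$$
Let $w_k=e_k^T\Omega(X-\mu)/\Omega_{kk}^{1/2}$ be the standardized residual of $x_k$ on the other covariates. In the notation of Xu, Yu and Shao (2018), $g(w_k)=g_k^*/\Omega_{kk}^2$, which equals $g_k$ when the covariates are independent. We also use the index
$$H_k=\{E(w_k\mid\mathcal E)\}^2+1-\mathrm{Var}(w_k\mid\mathcal E).$$

**Proposition 2.2.** *Assume (A1) and (A2). Then $H_k=0$ for $k\notin\mathcal A$, and for every $k$,*
$$\Delta_k\le570\,H_k^{1/2},\qquad H_k\le 2m^{-1}g(w_k)^{1/2}.$$
*If the covariates are independent, then $\Delta_{\mathcal F}\le570(\sum_{k\in\mathcal F}H_k)^{1/2}$ for every $\mathcal F$.*

Thus $g(w_k)\ge m^2\Delta_k^4/K$, whatever $p$, $|\mathcal A|$ and the dimension of the central subspace. For independent covariates, the marginal signal condition of Xu, Yu and Shao (2018) follows from a lower bound on total effects.

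## 3 Sure Independence Screening

Let $n_1$ be the number of observations in $\mathcal E$. Let $\hat\nu$ be the mean of $X$ over these observations minus its mean over the whole sample. Let $\hat\Sigma_{\mathcal E}$ and $\hat\Sigma$ be the two sample covariance matrices. Define
$$\hat H[b]=\frac{(b^T\hat\nu)^2+b^T(\hat\Sigma-\hat\Sigma_{\mathcal E})b}{b^T\hat\Sigma b},\qquad
\hat{\mathcal A}=\Big\{k:\hat H[e_k]\ge K_1(\log p/n_1)^{1/2}\Big\}.$$
Let $\hat g_k$ be the sample MDR index of the empirically standardized $x_k$. The MDR-SIS procedure keeps the set $\hat{\mathcal A}^*$ of the $\lfloor n/\log n\rfloor$ covariates with the largest $\hat g_k$. Consider the conditions:

* **(C1)** $p>n$ and $nm\ge K_0\log p$;
* **(C2)** $\Sigma$ is diagonal.

**Theorem 3.1.** *There are $K_0,K_1,K_2$ such that, under (A1), (A2), (C1) and (C2), each of the following holds with probability at least $1-1/p$.*

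*(i) $|\hat{\mathcal A}|\le n/\log p$ and*
$$\Big\{k:\Delta_k\ge K_2\Big(\frac{\log p}{nm}\Big)^{1/4}\Big\}\subseteq\hat{\mathcal A}\subseteq\mathcal A .$$

*(ii) $\hat{\mathcal A}^*$ contains every $k$ with $\Delta_k\ge K'(\log p/n)^{1/4}$, where $K'$ depends only on $\min_jp_j$.*

The index $H_k$ adds the squared mean shift to the variance deficit, whereas the first term of $g$ uses their difference. This is why we use $H_k$ when events are rare. The next theorem shows that no procedure, marginal or not, improves the rate.

**Theorem 3.2.** *Let $0<m\le1/2$, $p\ge48n$ and $1\le d<p$. Let $\tilde{\mathcal A}$ be any rule that selects at most $d$ covariates. There is a model satisfying (A1) and (A2), with $\Sigma=I_p$, constant $C$ and $\mathcal E=\{\delta=1\}$ of probability $m$, and there is an index $k$, such that*
$$\Delta_k\ge c_0\min\Big\{m,\Big(\frac{\log(p/d)}{nm}\Big)^{1/4}\Big\},\qquad
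\Pr(k\in\tilde{\mathcal A})\le2(d/p)^{1/4}.$$

Suppose that $m\le 1/2$, $p\ge n^2$ and at most $n$ covariates may be kept. Since $\Delta_k\le2m$, the two theorems show that the minimax boundary for total effects is
$$\min\Big\{m,\Big(\frac{\log p}{nm}\Big)^{1/4}\Big\},\tag{3.1}$$
up to absolute constants. The lower bound uses only single-index models with a known link and a fixed censoring time. Passing to the whole class (A2), with dependent censoring, therefore costs only a constant.

## 4 Screening with Correlated and Non-Gaussian Covariates

### 4.1 Unknown correlations

Xu, Yu and Shao (2018) replace $g_k^*$ by $g_k$ because $\Omega$ is hard to estimate. Under (A2), a crude estimate is enough to attain (3.1). We assume:

* **(C3)** $\Sigma_{kk}\le1$ and $\|\Omega e_k\|_1\le R$ for all $k$, and $nm\ge K_0R^4\log p$.

The matrix $\Omega$ need not be sparse. Let $\hat b_k$ minimize $b^T\hat\Sigma b-2e_k^Tb$ over $\|b\|_1\le R$, a constrained form of the columnwise estimator of Liu and Luo (2015). Define
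$$\hat{\mathcal A}_R=\Big\{k:\hat H[\hat b_k]\ge K_1R^2(\log p/n_1)^{1/2}\Big\}.$$

**Theorem 4.1.** *There are $K_0,K_1,K_2$ such that, under (A1), (A2) and (C3), with probability at least $1-1/p$,*
$$\Big\{k:\Delta_k\ge K_2R\Big(\frac{\log p}{nm}\Big)^{1/4}\Big\}\subseteq\hat{\mathcal A}_R\subseteq\mathcal A .$$

### 4.2 Log-concave designs

A dimension-free bound survives when only the covariate under study is Gaussian, but its order changes.

**Proposition 4.2.** *Let $x,x'\sim\mathcal N(0,1)$ and $Z$ be independent, where $Z$ has any log-concave density in any dimension. Let $f(x,z)\in[0,1]$ be log-concave with positive mean, and put $H=(E_fx)^2+1-\mathrm{Var}_f(x)$. If $0<H<1$, then*
$$E|f(x,Z)-f(x',Z)|\le K\{\log(1/H)\}^{-1/2}.$$
*This order is attained as $H\to0$ with $Z$ uniform on $[-1,1]$.*

## 5 Appendix: Proofs

We use Prékopa's (1973) theorem: integrating some of the variables out of a log-concave function leaves a log-concave function.

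To prove Theorem 2.1, we reveal $Y$ along a Brownian path and kill the path when the conditional mean of $f$ falls to $m/2$. We first bound the derivative for the surviving paths. We then lower the barrier to zero, and the following lemma shows that this costs only a constant factor. The use of Brownian motion for such inequalities follows Borell (2000) and Eldan (2015). Perturbing a Legendre transform, as in Step 2 below, is a functional form of Aleksandrov's classical variation of support functions.

**Lemma 5.1.** *Let $N(\theta)\ge0$ be random variables indexed by an open convex set $\Theta$. Suppose that*

*(i) $\Lambda(\theta)=-\log EN(\theta)$ is finite and smooth;*

*(ii) $E|N(\theta)-N(\theta')|=O(|\theta-\theta'|)$ locally uniformly;*

*(iii) $F(\theta,\theta')=-\log E\min\{N(\theta),N(\theta')\}$ is convex on $\Theta^2$.*

*Write $|w|_\theta^2=w^T\nabla^2\Lambda(\theta)w$ and fix a vector $z$. Then*
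$$\Gamma(\theta)=\lim_{h\downarrow0}\frac{E|N(\theta+hz)-N(\theta)|}{2h\,EN(\theta)}$$
*exists and is locally Lipschitz. For every $w$,*
$$\limsup_{s\downarrow0}\frac{\Gamma(\theta+sw)-\Gamma(\theta)}s\le|w|_\theta\{\Gamma(\theta)+|z|_\theta/\sqrt2\}.$$

**Proof of Lemma 5.1.** All error terms below are locally uniform in $\theta$ and $w$. Put
$$D(\theta,\theta')=F(\theta,\theta')-\tfrac12\Lambda(\theta)-\tfrac12\Lambda(\theta')\ge0,\qquad \Gamma_h(\theta)=D(\theta,\theta+hz)/h.$$
The identity $2\min(x,y)=x+y-|x-y|$ shows that $\Gamma_h$ differs by $O(h)$ from the quotient defining $\Gamma$. Hence $\Gamma_h=O(1)$, and the limit exists because $F$ is convex.

Let $\theta_j=\theta+hw+jhz/2$ for $j=0,1,2$, and use subscripts for values at these points. The pair $(\theta_0,\theta_1)$ is the midpoint of $(\theta,\theta+hz)$ and the diagonal pair at $\theta+2hw$. The pair $(\theta_1,\theta_2)$ is the midpoint of $(\theta,\theta+hz)$ and the diagonal pair at $\theta+2hw+hz$. By (iii),
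$$F_{01}+F_{12}\le F(\theta,\theta+hz)+\tfrac12\Lambda(\theta+2hw)+\tfrac12\Lambda(\theta+2hw+hz).$$
Expanding $\Lambda$ about $\theta_1$ gives
$$D_{01}+D_{12}\le h\Gamma_h(\theta)+h^2(|w|_\theta^2+|z|_\theta^2/8)+O(h^3).\tag{5.1}$$

Next, $\min(N_0,N_2)\ge\min(N_0,N_1)+\min(N_1,N_2)-N_1$. The numbers $x=F_{01}-\Lambda_1$ and $y=F_{12}-\Lambda_1$ are nonnegative, and $x+y\le h\Gamma_h(\theta)+O(h^2)$ by (5.1). Therefore
$$D_{02}-D_{01}-D_{12}\le-\log(e^{-x}+e^{-y}-1)-x-y=xy+O(h^3)\le\tfrac14h^2\Gamma_h(\theta)^2+O(h^3).$$
Since $D_{02}=h\Gamma_h(\theta+hw)$, we obtain
$$\Gamma_h(\theta+hw)\le\Gamma_h(\theta)+h\{|w|_\theta^2+|z|_\theta^2/8+\Gamma_h(\theta)^2/4\}+O(h^2).$$
Iterate this $j$ times with $h=s/j$. All intermediate values lie between $0$ and $\Gamma_h(\theta)+O(s)$. Letting $j\to\infty$ gives
$$\Gamma(\theta+sw)\le\Gamma(\theta)+s\{|w|_\theta^2+|z|_\theta^2/8+\Gamma(\theta)^2/4\}+O(s^2).$$
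This holds in all directions, so $\Gamma$ is locally Lipschitz. Replacing $w$ by $\alpha w$ and optimizing over $\alpha>0$ bounds the upper derivative by $|w|_\theta\{\Gamma(\theta)^2+|z|_\theta^2/2\}^{1/2}$. $\square$

**Proof of Theorem 2.1.** We may assume that $V=-\log f\ge0$ is smooth with bounded gradient. In general, mollify $\inf_{y'}\{V(y')+j|y-y'|\}$ at scale $j^{-2}$. The resulting log-concave functions take values in $[0,1]$ and converge to $f$ almost everywhere. So $m$, $a$ and $\epsilon$ converge, and the left side of (2.1) is lower semicontinuous.

*Step 1: the killed family.* Let $(B_r)_{0\le r\le1}$ be standard Brownian motion in $\mathbb R^q$, and put
$$M_r(t)=e^{-at}E\{f(B_1+tv)\mid B_r\},\qquad m(t)=M_0(t).$$
For each $t$ this is a bounded positive martingale. By Prékopa's theorem, $M_r(t)$ is log-concave in $(t,B_r)$. It is jointly continuous in $(r,t)$, and $|\partial_t\log M_r(t)|\le\kappa$ for a constant $\kappa$. Choose $t_0>0$ so that $M_r(t)\le2$ for $|t|\le t_0$.

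A change of variables gives
$$m(t)=me^{-t^2/2}E_fe^{t(v^TY-a)}=m(1-\epsilon t^2/2)+O(|t|^3).\tag{5.2}$$
Log-concavity of $m(t)$ now gives $\epsilon\ge0$ and $m(t)\le m$. In particular,
$$E_fe^{t(v^TY-a)}\le e^{t^2/2}\quad\text{for all }t.\tag{5.3}$$

We need two observations. First, if $A>0$ is log-concave and $A'$ is log-affine, then $(A-A')_+$ is log-concave. This is because $\log(1-e^{-s})$ is concave and increasing. The second is the following.

**(P)** Suppose that $n_r(\theta)$ is continuous in $r$, and that its positive part is a bounded log-concave function of $(\theta,B_r)$ for each $r$. Then $E[n_1(\theta)I\{\min_rn_r(\theta)>0\}]$ is log-concave in $\theta$.

To see this, replace the event by the requirement that $n_r(\theta)\ge\alpha>0$ at all multiples $r$ of $2^{-j}$. Apply Prékopa's theorem, then let $j\to\infty$ and $\alpha\downarrow0$.

On the convex set $\Theta=\{(t,L):|t|<t_0,\ e^{-L}<m(t)\}$, define
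$$N(t,L)=\{M_1(t)-e^{-L}\}\,I\Big\{\min_rM_r(t)>e^{-L}\Big\}.$$
This is the final value of $M_r(t)-e^{-L}$ stopped at zero, so
$$EN(t,L)=m(t)-e^{-L}.\tag{5.4}$$
Thus condition (i) of Lemma 5.1 holds. Condition (iii) follows from (P), applied to the minimum of two such processes.

For (ii), let $\sigma$ be the first time that either process vanishes, with $\sigma=1$ if neither does. Then $\min\{N(t,L),N(t',L')\}$ equals the minimum of the two processes at $\sigma$. Optional stopping and $|x-y|=x+y-2\min(x,y)$ give
$$E|N(t,L)-N(t',L')|=E|M_\sigma(t)-e^{-L}-M_\sigma(t')+e^{-L'}|,$$
which proves (ii).

*Step 2: a perturbed family.* Put $\ell=m/2$, $L_0=-\log\ell$ and $c=\ell/3$. Fix $\lambda>0$. Split each slope $\xi\in[-\kappa,\kappa]$ as $\xi=\phi(\xi)+\psi(\xi)$, where $\phi(\xi)=\max\{-\lambda,\min(\xi,\lambda)\}$. Let
$$A_r(\xi)=\max_{|t|\le t_0}e^{\xi t}M_r(t).$$
This is log-concave in $B_r$, since partial maximization preserves concavity. For $|s|<t_0$,
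$$\min_\xi A_r(\xi)e^{-s\xi}=M_r(s),\tag{5.5}$$
with the minimum attained at $\xi=-\partial_s\log M_r(s)$. Define
$$
\begin{aligned}
n_r(s,\xi)&=\{A_r(\xi)e^{-s\psi(\xi)}-\ell\}\,e^{-(1+c)s\phi(\xi)}\\
&=\{A_r(\xi)e^{-s\xi}-\ell e^{-s\phi(\xi)}\}\,e^{-cs\phi(\xi)},
\end{aligned}\tag{5.6}
$$
and $n_r(s)=\min_\xi n_r(s,\xi)$. From now on $|s|$ is small, so that $n_0(s)>0$.

Let $\tau_s$ be the first zero of $r\mapsto n_r(s)$, with $\tau_s=1$ if there is none, and put $W_s=n_{\tau_s}(s)$. Let $\xi_s$ be the smallest minimizer of $n_{\tau_s}(s,\cdot)$, and put $\phi_s=\phi(\xi_s)$. By (P), $EW_s$ is log-concave in $s$. By (5.5) and the second line of (5.6),
$$e^{-c\lambda|s|}N(s,L_0-\lambda|s|)\le W_s\le e^{c\lambda|s|}N(s,L_0+\lambda|s|).\tag{5.7}$$
In particular $W_0=N(0,L_0)$, $EW_0=\ell$ and $0\le W_s\le3$. Hence
$$Q_s=(\ell-cW_s)\phi_s$$
satisfies $|Q_s|\le\ell\lambda$.

Optional stopping, (5.5) and (5.6) give
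$$m(s)=EM_{\tau_s}(s)\le E\big(W_se^{cs\phi_s}+\ell e^{-s\phi_s}\big)\le EW_s+\ell-sEQ_s+\ell\lambda^2s^2+O(|s|^3).$$
By (5.2), therefore,
$$EW_s\ge\ell+sEQ_s-\ell(\epsilon+\lambda^2)s^2+O(|s|^3).$$
Multiply these bounds for $s$ and $-s$, and use $EW_s\,EW_{-s}\le\ell^2$. For small $s>0$ this yields
$$E(Q_s-Q_{-s})\le\ell(2\epsilon+3\lambda^2)s+O(s^2).\tag{5.8}$$

*Step 3: the increments of $Q$ dominate those of $W$.* Fix a path and $s<s'$. If $\phi_s>-\lambda$, then $\psi(\xi_s)\ge0$, and the first line of (5.6) gives
$$n_{\tau_s}(s',\xi_s)\le W_se^{-(1+c)(s'-s)\phi_s}.$$
Treating the cases $W_s=0$ and $W_s>0$ separately, we get the first implication below. The second is symmetric.
$$
\begin{aligned}
\phi_s>-\lambda&\ \Longrightarrow\ \tau_{s'}\le\tau_s\ \text{ and }\ W_{s'}\le W_se^{-(1+c)(s'-s)\phi_s},\\
\phi_{s'}<\lambda&\ \Longrightarrow\ \tau_s\le\tau_{s'}\ \text{ and }\ W_s\le W_{s'}e^{(1+c)(s'-s)\phi_{s'}}.
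\end{aligned}\tag{5.9}
$$

We claim that $\phi_s\le\phi_{s'}$. Otherwise both implications apply, forcing $\tau_s=\tau_{s'}$ and $W_s=W_{s'}=0$. Since $\psi(\xi_{s'})\le0$, we then have $n_{\tau_s}(s,\xi_{s'})\le0$. So $\xi_{s'}$ is also a minimizer for $s$, and $\xi_s\le\xi_{s'}$. This contradicts $\phi_s>\phi_{s'}$.

Suppose that $W_{s'}\le W_s$. Then
$$Q_{s'}-Q_s=(\ell-cW_s)(\phi_{s'}-\phi_s)+c(W_s-W_{s'})\phi_{s'}\ge c(W_s-W_{s'})\phi_{s'}.$$
Either $\phi_{s'}=\lambda$, or (5.9) gives $W_s-W_{s'}\le6\lambda(s'-s)$. If instead $W_s\le W_{s'}$, then in the same way $Q_{s'}-Q_s\ge-c(W_{s'}-W_s)\phi_s$. Either $\phi_s=-\lambda$, or $W_{s'}-W_s\le6\lambda(s'-s)$. In all cases,
$$Q_{s'}-Q_s\ge c\lambda\{|W_{s'}-W_s|-12\lambda(s'-s)\}.$$
Apply this to the pairs $(-s,0)$ and $(0,s)$, and use (5.8):
$$E|W_s-W_0|\le(6\epsilon/\lambda+33\lambda)s+O(s^2).$$

Since $N$ increases in $L$, the variable $N(s,L_0)$ also lies between the two bounds in (5.7). By (5.4), their means differ by at most $2\lambda s+O(s^2)$. As $\lambda$ was arbitrary,
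$$\limsup_{s\downarrow0}\frac{E|N(s,L_0)-N(0,L_0)|}s\le\inf_{\lambda>0}(6\epsilon/\lambda+35\lambda)\le29\sqrt\epsilon.\tag{5.10}$$

*Step 4: lowering the barrier.* Apply Lemma 5.1 with $z=(1,0)$ and $w=(0,1)$, and write $G(L)=\Gamma(0,L)$. By (5.10), $G(L_0)\le29\sqrt\epsilon/m$. At $\theta=(0,L)$ with $L\ge L_0$, (5.2) and (5.4) give
$$|z|_\theta^2=\frac{m\epsilon}{m-e^{-L}}\le2\epsilon,\qquad |w|_\theta=\frac{(me^{-L})^{1/2}}{m-e^{-L}}.$$
Thus $G'\le|w|_\theta(G+\sqrt\epsilon)$ almost everywhere. Also
$$\int_{L_0}^\infty|w|_\theta\,dL=\int_0^{1/2}\frac{du}{\sqrt u\,(1-u)}=\log(3+2\sqrt2)<\log6 .$$
By Gronwall's inequality, $G(L)\le6\{G(L_0)+\sqrt\epsilon\}\le180\sqrt\epsilon/m$ for all $L\ge L_0$.

On the event $\{\min_rM_r(0)>e^{-L}\}$, we have $N(s,L)-N(0,L)=M_1(s)-M_1(0)$ for all small $s$. Fatou's lemma gives
$$E\Big[|\partial_vf(B_1)-af(B_1)|\,I\Big\{\min_rM_r(0)>e^{-L}\Big\}\Big]\le2mG(L)\le360\sqrt\epsilon .$$
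Letting $L\to\infty$ proves (2.1). $\square$

**Proof of Proposition 2.2.** If $k\notin\mathcal A$, then $w_k$ is independent of $(T,C)$, so $H_k=0$. Regard $f$ as a function of the standard normal vector $Y=(\Sigma^{-1/2}(X-\mu),U)$, and define
$$H(v)=\{E_f(v^TY)\}^2+|v|^2-\mathrm{Var}_f(v^TY).$$
This is a nonnegative quadratic form. By the approximation above we may take $f$ smooth. Then (2.1) and homogeneity give $E|\partial_vf(Y)|\le361H(v)^{1/2}$ for all $v$.

Let $Y'$ be obtained by redrawing the components of $Y$ along orthonormal vectors $v_1,\ldots,v_j$. Following Pisier (1986), join $Y$ to $Y'$ by rotating these components through a right angle. At each angle, the velocity $\dot Y$ is standard normal in the span of the $v_i$ and independent of the position. Hence
$$E|f(Y)-f(Y')|\le\frac\pi2\,361\,E\{H(\dot Y)^{1/2}\}\le570\Big\{\sum_iH(v_i)\Big\}^{1/2}.$$
Redrawing $x_k$ means redrawing the component of $Y$ along $(\Sigma^{-1/2}e_k/\Omega_{kk}^{1/2},0)$, and this component is $w_k$. These vectors are orthonormal when $\Sigma$ is diagonal. This proves the bounds on $\Delta_k$ and $\Delta_{\mathcal F}$.

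Finally, put $a_k=E(w_k\mid\mathcal E)$ and $\epsilon_k=1-\mathrm{Var}(w_k\mid\mathcal E)$. Jensen's inequality over the slices that form $\mathcal E$ gives
$$g(w_k)\ge2m(a_k^2-\epsilon_k)^2+4m^2a_k^4 .$$
Therefore $H_k\le2a_k^2+|a_k^2-\epsilon_k|\le2g(w_k)^{1/2}/m$. $\square$

**Proof of Theorem 3.1.** Both indices are scale invariant, so assume unit variances. Put $r_n=\{\log p/(nm)\}^{1/2}$.

For part (i), (5.3) shows that the centered covariates are sub-Gaussian with parameter at most one, conditionally on $\mathcal E$. Chernoff's and Bernstein's inequalities and a union bound show that, with probability at least $1-1/p$:

* $nm/2\le n_1\le2nm$;
* every entry of $\hat\nu$ and $\hat\Sigma_{\mathcal E}$ is within $Kr_n$ of its population value;
* every entry of $\hat\Sigma$ is within $Kr_n\sqrt m$ of its population value.

Let $H[b]$ be the population version of $\hat H[b]$. Both terms in its numerator are nonnegative. Suppose that $\|b\|_1\le R$, $b^T\Sigma b\ge1/4$, and $R^2r_n$ is sufficiently small. The quadratic forms in $\hat H[b]$ have errors at most $KR^2r_n$, and $b^T\hat\nu$ has error at most $KRr_n$. Hence
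$$\tfrac12H[b]-KR^2r_n\le\hat H[b]\le2H[b]+KR^2r_n.\tag{5.11}$$
So far (C2) has not been used.

Under (C2), $H[e_k]=H_k$. Take $R=1$, and let $\gamma$ be the threshold defining $\hat{\mathcal A}$. Choose $K_1$ large and then $K_0$ large. Then $\gamma\le1$, and (5.11) gives
$$\{k:H_k\ge8\gamma\}\subseteq\hat{\mathcal A}\subseteq\{k:H_k\ge\gamma/8\}.\tag{5.12}$$
Proposition 2.2 yields both inclusions in (i).

The reweighted law of $Y$ has relative entropy at most $\log(1/m)$ with respect to the standard normal law. This entropy is at least the sum of the relative entropies of any orthonormal coordinates. For a given mean and variance, each of those is smallest for a normal law. Using $-\epsilon-\log(1-\epsilon)\ge\epsilon^2/2$, we obtain
$$\sum_k(a_k^2+\epsilon_k^2/2)\le2\log(1/m).\tag{5.13}$$
Each selected $k$ contributes at least $\gamma^2/512$ to this sum. Thus
$$|\hat{\mathcal A}|\le\frac{2048\,nm\log(1/m)}{K_1^2\log p},$$
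which is at most $n/\log p$ when $K_1\ge30$.

For part (ii), let $A_1,A_2$ denote constants depending only on $\min_jp_j$. We may assume that $\log p/n$ is small, since otherwise the claim is vacuous for large $K'$. The quantity $\hat g_k^{1/2}$ is the Euclidean norm of a smooth vector-valued function of the sample means of $I(S_j)$, $w_kI(S_j)$ and $w_k^2I(S_j)$. By Bernstein's inequality, with probability at least $1-1/p$,
$$\max_k|\hat g_k^{1/2}-g_k^{1/2}|\le A_1(\log p/n)^{1/2}.$$
The variables $w_k$ and $(w_k^2-1)/\sqrt2$ are orthonormal. Bessel's inequality for each $I(S_j)$, together with $\sum_jp_j\{E(w_k\mid S_j)\}^2\le1$, gives $\sum_kg_k\le8J$.

Put $A_2=A_1+(8/\min_jp_j)^{1/2}$. At most $n/\log p\le n/\log n$ indices satisfy $\hat g_k^{1/2}\ge A_2(\log p/n)^{1/2}$, so all of them lie in $\hat{\mathcal A}^*$. By Proposition 2.2 and $m\ge\min_jp_j$, they include every $k$ in the statement when $K'$ is large. $\square$

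**Proof of Theorem 3.2.** We use the standard second moment method. Put $q=\lfloor p/2\rfloor\ge24n$ and
$$\beta=\min\Big\{m,\Big(\frac{\log(p/d)}{6nm}\Big)^{1/4}\Big\}.$$
Let $X\sim\mathcal N(0,I_p)$. For $k>q$ and $\omega\in\{\pm q^{-1/2}\}^q$, define
$$s=\beta x_k+(1-\beta^2)^{1/2}\sum_{j\le q}\omega_jx_j .$$
Let $C=1$. Given $X$, let $T$ be uniform on $(0,1)$ with probability $f_m(s)$, as in (2.2), and uniform on $(1,2)$ otherwise. Then (A2) holds with $\mathcal E=\{\delta=1\}$ and no $U$.

The values of $s$ before and after redrawing $x_k$ can be written as $s_1\pm s_2$, where $s_1\sim\mathcal N(0,1-\beta^2/2)$ and $s_2\sim\mathcal N(0,\beta^2/2)$ are independent. The event $\{2m\le s_1\le3m,\ \beta/2\le s_2\le\beta\}$ has probability at least $m/K$. On it both values lie in $[m,4m]$, where $-f_m'\ge1/(Km)$. Hence $\Delta_k\ge\beta/K$.

Let $P_0$ be the model with $f_m(s)$ replaced by the constant $m$. Choose $k>q$ with $P_0(k\in\tilde{\mathcal A})\le2d/p$. For two sign vectors put $\zeta=\omega^T\omega'$. The corresponding variables $s$ and $s'$ have correlation $\varrho=\beta^2+(1-\beta^2)\zeta$. For one observation, the product of the two likelihood ratios has $P_0$-mean
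$$1+\frac{\mathrm{Cov}\{f_m(s),f_m(s')\}}{m(1-m)}=1+\sum_{j\ge1}\alpha_j\varrho^{2j},$$
by the Hermite expansion of the even function $f_m$. Here $\alpha_j\ge0$, $\sum_j\alpha_j\le1$ and
$$\alpha_1=\frac{m(1-m^2)^2}{2(1-m)}\le m .$$
Since $\beta\le m\le1/2$, this mean is at most $1+m\varrho^2+\varrho^4\le\exp(3m\beta^4+9\zeta^2)$.

Now draw $\omega$ uniformly. Then $\zeta$ is an average of $q$ independent signs, so $E\exp(9n\zeta^2)\le(1-18n/q)^{-1/2}\le2$. The likelihood ratio of the mixture for $n$ observations thus has second moment at most $2\exp(3nm\beta^4)\le2(p/d)^{1/2}$. By the Cauchy–Schwarz inequality, the mixture gives $\{k\in\tilde{\mathcal A}\}$ probability at most $2(d/p)^{1/4}$. The same bound therefore holds for some $\omega$. $\square$

**Proof of Theorem 4.1.** Work on the event used for (5.11), which requires only $\Sigma_{kk}\le1$. Put $b_k=\Omega e_k$ and $\|b\|_\Sigma^2=b^T\Sigma b$. The population objective equals $\|b-b_k\|_\Sigma^2-\Omega_{kk}$. It differs from the sample objective by at most $KR^2r_n\sqrt m$ on the $\ell_1$ ball. As in Greenshtein and Ritov (2004), it follows that
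$$\|\hat b_k-b_k\|_\Sigma^2\le KR^2r_n\sqrt m .$$
Since $\|b_k\|_\Sigma^2=\Omega_{kk}\ge1$, we have $\|\hat b_k\|_\Sigma\ge1/2$. The same bound, with a larger $K$, holds after both vectors are normalized.

The function $H(v)^{1/2}$ is a seminorm. Applying (5.13) to a single direction gives $H(v)\le\{1+2\log(1/m)\}|v|^2$. Because $\sqrt m\,\{1+2\log(1/m)\}$ is bounded,
$$\big(H[\hat b_k]^{1/2}-H_k^{1/2}\big)^2\le KR^2r_n .$$
Together with (5.11), this gives
$$\tfrac14H_k-KR^2r_n\le\hat H[\hat b_k]\le4H_k+KR^2r_n .$$
So (5.12) holds for $\hat{\mathcal A}_R$ and its threshold. Proposition 2.2 completes the proof. $\square$

**Proof of Proposition 4.2.** As before, we may take $f$ smooth and Lipschitz. We may also take $H$ small, since the left side is at most one. Put
$$N(t)=f(x+t,Z),\qquad m(t)=EN(t),\qquad \mathcal I(t)=E|\partial_xf(x+t,Z)|.$$
Since $f(\cdot,z)$ is unimodal with values in $[0,1]$, we have $\int\mathcal I(t)\,dt\le2$. By Prékopa's theorem, Lemma 5.1 applies, with $\Gamma(t)=\mathcal I(t)/\{2m(t)\}$.

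The reweighted law of $x$ has a log-concave density with respect to $\mathcal N(0,1)$. The increasing map $S$ that transports $\mathcal N(0,1)$ to such a law satisfies $0\le S'\le1$ (Caffarelli, 2000). The Gaussian Poincaré inequality, used twice, gives
$$\mathrm{Var}\{S(x)-x\}\le E(1-S')^2\le1-E(S')^2\le1-\mathrm{Var}\,S(x).$$
Hence $E\{S(x)-x\}^2\le H$.

Now $m(t)/m(0)=e^{-t^2/2}Ee^{tS(x)}$. The Cauchy–Schwarz inequality and (5.3) give
$$|m(t)/m(0)-1|\le K\sqrt H\,e^{t^2}.$$
Put $b=\{\log(1/H)\}^{1/2}/4$. For $|t|\le2b$ the right side is at most $KH^{1/4}\le1/2$. The convex function $\Lambda=-\log m(t)$ therefore oscillates by at most $\log3$ on $[-2b,2b]$. It follows that $\int_0^b\Lambda''\le K/b$ and $\int_0^b(\Lambda'')^{1/2}\le K$.

Lemma 5.1 gives $-\Gamma'\le(\Lambda'')^{1/2}\Gamma+\Lambda''$ almost everywhere. By Gronwall's inequality, $\mathcal I(0)\le K\{\mathcal I(t)+1/b\}$ for $0\le t\le b$. Averaging over $t$ gives $\mathcal I(0)\le K/b$. The rotation argument in the proof of Proposition 2.2, applied to $x$ alone, then gives the stated bound.

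For sharpness, take $f(x,z)=I(|z-\beta x|\le1/2)$ with small $\beta>0$. The effect is at least $\beta/K$. On the other hand, $E\{f(x,Z)\mid x\}=1/2$ for $|x|\le1/(2\beta)$, so $0<H\le\exp\{-1/(K\beta^2)\}$. $\square$
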